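# A Short Proof of Conjugacy and Quadratic Termination for Planar Quasi-Newton Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oren's planar quasi-Newton algorithms find the stationary point of a nonsingular, possibly indefinite, quadratic function of $n$ variables in at most $n$ steps, where a planar iteration counts as two. The result assumes exact line and plane searches, a positive-definite initial matrix, a sufficiently small switching tolerance, and the exclusion of one value of an update parameter. Under the same assumptions, we give a short, self-contained proof of the main theorem of his paper. The rank-two and rank-three updates are shown to be one projection formula. Iterating it yields a closed form for the inverse Hessian approximation, from which the five assertions of the theorem and finite termination are read off. One boundary case of the printed theorem, concerning a trial gradient, is false as stated; we give a counterexample and prove the correct identity for that case.

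**Key Words.** Quasi-Newton methods, planar iterations, indefinite quadratic forms, conjugate directions, quadratic termination.

## 1. Introduction

Consider the problem of finding the stationary point of

$$f(x)=\tfrac12x^TFx-b^Tx+c,\qquad x\in E^n, \tag{1}$$

where $F$ is symmetric and nonsingular. If $F$ is indefinite, a search direction may have zero curvature, and the quasi-Newton methods of Huang (Ref. 1) then break down. For conjugate gradients, Luenberger (Ref. 2) and Fletcher (Ref. 3) overcame this difficulty by searching over a plane. Oren (Ref. 4) carried the idea over to Huang's symmetric family by means of a rank-three update. His method for (1) is stated below. Angle brackets denote spans, and $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces.

**Algorithm 1.1.** Given $x_0$, a symmetric positive-definite $H_0$, and $\epsilon\ge0$, set $k=0$.

*Step 1.* Let $g_k=Fx_k-b$, and stop if $g_k=0$. Put $d_k=-H_kg_k$, choose any $\alpha_k>0$, and form the trial pair $p_k=\alpha_kd_k$, $q_k=Fp_k$. Let

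$$\sigma_k=\frac{|q_k^TH_kq_k|}{\|q_k\|\,\|H_kq_k\|}\,\min\{\alpha_k|p_k^Tg_k|,\ |q_k^TH_kq_k|\}. \tag{2}$$

*Step 2.* If $|p_k^Tq_k|>\epsilon\sigma_k$ (Case A), replace $\alpha_k$ by $-g_k^Td_k/d_k^TFd_k$, recompute $p_k$ and $q_k$, and put

$$k'=k+1,\qquad x_{k'}=x_k+p_k,\qquad P_k=[p_k].$$

Otherwise (Case B), record the trial gradient $g_{k+1}=g_k+q_k$ and put $k'=k+2$. Let $x_{k'}$ be the stationary point of $f$ on $x_k+\langle p_k,H_kq_k\rangle$, and put

$$p_{k+1}=x_{k'}-x_k,\qquad P_k=[p_{k+1},p_k].$$

*Step 3.* Put $g_{k'}=Fx_{k'}-b$, $Q_k=FP_k$, $R_k=(P_k^TFP_k)^{-1}$, and

$$v_k=(P_kR_kQ_k^T-I)H_k(g_{k'}-g_k). \tag{3}$$

Let $V_k=[v_k]$ in Case A and $V_k=[v_k,0]$ in Case B. Choose a symmetric $\Gamma_k$ of the size of $R_k$ and a scalar $\varphi_{k'-1}$ with

$$1+\varphi_{k'-1}\,g_{k'}^TH_kg_{k'}\ne0, \tag{4}$$

and put

$$H_{k'}=H_k+P_kR_kV_k^T+V_kR_kP_k^T+P_k\Gamma_kP_k^T+\varphi_{k'-1}v_kv_k^T. \tag{5}$$

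*Step 4.* Replace $k$ by $k'$ and go to Step 1.

This is Algorithm 5.1 of Ref. 4. In Case A, with $\Gamma_k=\gamma_k/p_k^Tq_k$, formula (5) is Huang's update, Eq. (8) of Ref. 4. In Case B, it is the rank-three update, Eq. (81) of Ref. 4. We call the values of $k$ at which Step 1 is entered *base indices*. The indices $k+1$ skipped in Case B form the set $\mathcal J$. As in Ref. 4, we assume that

$$0\le\epsilon<1\quad\text{and}\quad\epsilon\|FH_k\|<1\ \text{ for every matrix }H_k\text{ generated}. \tag{6}$$

The main result of Ref. 4 is its Theorem 6.1, which has five parts. They concern conjugacy, the range of $H_k-H_0$, the values of $H_j$ on gradients, the absence of breakdown, and the persistence of the secant equations. Termination is a corollary. Oren carries all five parts through one induction, which branches on the types of the preceding and the following iteration. He also draws on a theorem about Huang's family, three propositions about planar iterations, and a theorem about rank-three updates.

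We are not aware of another proof that covers planar iterations. Kolda, O'Leary, and Nazareth (Ref. 5) and Forsgren and Odland (Ref. 6) give general conditions for termination when $F$ is positive definite. Bourhis et al. (Ref. 7) allow an indefinite $F$, but assume that no direction of zero curvature occurs.

The proof given here rests on one observation. In both cases, (5) deletes the off-diagonal blocks of $H_k$ relative to the subspace just searched and its conjugate complement. It then resets the block of that subspace and adds a rank-one term, which the next update erases. Consequently, $H_k$ has a closed form, Eq. (13) below. The induction needs only this formula and the orthogonality relations that accompany it, and it does not distinguish line searches from plane searches.

Several ingredients have precedents. The projection form of the BFGS update is classical (see Nocedal, Ref. 8), and block versions appear in Schnabel (Ref. 9) and Gower and Gondzio (Ref. 10). For line searches, the erasure of the rank-one term underlies the theorems of Dixon (Ref. 11) and Powell (see Nazareth, Ref. 12). The closest formula to (13) that we know is due to Ek and Forsgren (Ref. 13, Lemma 4.1). It describes the direct Hessian approximations for positive-definite $F$ and is deduced from the properties of conjugate gradients. The estimates of Section 2, and the argument that $p_k^Tq_k$ and $q_k^TH_kq_k$ cannot both vanish, are Oren's, and we prove them again. Our contribution is the projection form of the planar update and the use of (13) as the induction hypothesis. No result from the references is used in the proofs.

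## 2. Solvability of a Single Iteration

In this section and the next, the subscript $k$ is omitted and a prime marks the index $k'$.

**Proposition 2.1.** Assume (6). Suppose that, in Step 1,

$$g^THg\ne0\quad\text{and}\quad(p^Tq,\ q^THq)\ne(0,0). \tag{7}$$

Then, the iteration is well defined, $\alpha\neq0$, and $P^Tg'=0$. In Case B, $q^THq\ne0$ and the columns of $P$ form a basis of $\langle p,Hq\rangle$.

**Proof.** Write

$$\lambda=p^Tq=-\alpha g^THq,\qquad\mu=q^THq,\qquad\nu=q^THFHq.$$

By (7), $Hq\ne0$, so $\sigma$ is defined. In Case A, $\lambda\ne0$, so the exact stepsize exists. It is nonzero by (7), and it gives $p^Tg'=0$ and $p^TFp\neq0$.

In Case B, $|\lambda|\le\epsilon\sigma$. Hence $\mu\ne0$, since otherwise $\sigma=0$ and $\lambda=0$. By (2) and (6),

$$|\lambda\nu|\le\frac{\epsilon\mu^2}{\|q\|\,\|Hq\|}\cdot\|Hq\|\,\|FH\|\,\|q\|<\mu^2.$$

Thus, the matrix $[p,Hq]^TF[p,Hq]$, whose determinant is $\lambda\nu-\mu^2$, is nonsingular. So $p$ and $Hq$ span a plane, and $x'$ exists and is unique, with $g'\perp\langle p,Hq\rangle$.

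Suppose that $x'-x=tp$. Then, $g+tq$ is orthogonal to $p$ and $Hq$, which gives $p^Tg=-t\lambda$ and $\lambda=\alpha t\mu$. Therefore, $\lambda^2=-\alpha(p^Tg)\mu$. But (2), (7), the Cauchy–Schwarz inequality, and $\epsilon<1$ give

$$|\lambda|<\min\{\alpha|p^Tg|,|\mu|\},$$

a contradiction. So the columns of $P$ form a basis of the plane, and $P^TFP$ is nonsingular. □

## 3. Projection Form of the Updates

For an iteration as in Proposition 2.1, define

$$\Pi=PRQ^T,\qquad E=I-\Pi,\qquad\Omega=\Gamma R^{-1}+RQ^THQ. \tag{8}$$

Since $RQ^TP=I$, we have $EP=0$. In Case A, $\Omega$ is the scalar $\omega=\gamma+q^THq/p^Tq$.

**Proposition 3.1.** In both cases, $v=-EHg'$ and

$$H'=EHE^T+\varphi vv^T+P\Omega RP^T, \tag{9}$$

where $\varphi$ is the scalar chosen in Step 3.

**Proof.** The vector $Hg$ lies in the range of $P$, so $EHg=0$, and (3) gives $v=-EH(g'-g)=-EHg'$. The first column of $Q$ is $g'-g$. In Case B, the second column is $q$, and $EHq=0$ because $Hq$ lies in the range of $P$. Thus, in both cases,

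$$V=-EHQ,\qquad VRP^T=-EH\Pi^T.$$

The second and third terms of (5) therefore cancel the two cross terms in $H=(E+\Pi)H(E+\Pi)^T$. What remains is

$$H'=EHE^T+\Pi H\Pi^T+P\Gamma P^T+\varphi vv^T,$$

which is (9). □

## 4. Conjugacy and Quadratic Termination

Let $S_k=\langle p_0,\ldots,p_{k-1}\rangle$ and $\varphi_{-1}=0$. For a base index $k$, define

$$Z_k=I-\sum_{i<k}\Pi_i,\qquad D_k=\sum_{i<k}P_i\Omega_iR_iP_i^T, \tag{10}$$

$$w_k=Z_kH_0g_k,\qquad\theta_k=1+\varphi_{k-1}g_k^TH_0g_k. \tag{11}$$

Subscripts of $P,Q,\Pi,\Omega,R$ always range over base indices.

**Lemma 4.1.** Assume (6). At every base index $k$ reached by Algorithm 1.1,

$$g_k\perp S_k,\qquad P_i^TFP_j=0\quad\text{for }i<j<k, \tag{12}$$

$$H_k=Z_kH_0Z_k^T+\varphi_{k-1}w_kw_k^T+D_k,\qquad\theta_k\ne0. \tag{13}$$

If $g_k\ne0$, then (7) holds, so the next iteration is well defined, and $v_k=-w_{k'}$.

**Proof.** For $k=0$, (12) and (13) are trivial. Assume them at $k$. By (10) and (12),

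$$Z_k^TQ_i=0\ \text{ for }i<k;\qquad Z_k^Ty=y,\ \ D_ky=0\ \text{ for }y\perp S_k. \tag{14}$$

For $y\perp S_k$, it follows that $w_k^Ty=g_k^TH_0y$ and

$$H_ky=Z_kH_0y+\varphi_{k-1}(w_k^Ty)w_k. \tag{15}$$

In particular,

$$H_kg_k=\theta_kw_k,\qquad y^TH_ky=y^TH_0y+\varphi_{k-1}(w_k^Ty)^2\quad\text{for }y\perp S_k. \tag{16}$$

Now let $g_k\ne0$.

*The search is conjugate to $S_k$.* The vector (15) lies in the range of $Z_k$, so by (14) it is orthogonal to $FS_k$. In other words, $FH_k$ maps $S_k^\perp$ into itself. Applying this to $g_k$, and then to $q_k$, gives

$$q_k=Fp_k\perp S_k,\qquad FH_kq_k\perp S_k. \tag{17}$$

*There is no breakdown.* By (16), $g_k^TH_kg_k=\theta_kg_k^TH_0g_k\ne0$. Hence, $p_k=-\alpha_k\theta_kw_k$ and $q_k=Fp_k$ are nonzero. If $p_k^Tq_k=0$, then $w_k^Tq_k=0$, and (16), (17) give

$$q_k^TH_kq_k=q_k^TH_0q_k>0.$$

So (7) holds and Proposition 2.1 applies. By (17), $Q_k^TP_i=0$ for $i<k$. The gradient $g_{k'}$ is $g_k$ plus a column of $Q_k$, so it is orthogonal to $S_k$, and it is also orthogonal to $P_k$. This proves (12) at $k'$.

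*The formula is reproduced.* Write $E=I-\Pi_k$. For $i<k$, we have $\Pi_kP_i=0$, so $EP_i=P_i$ and $EZ_k=Z_{k'}$. Also, $Ew_k=0$, because $w_k$ is a multiple of $p_k$. Therefore, (13) gives

$$EH_kE^T=Z_{k'}H_0Z_{k'}^T+D_k. \tag{18}$$

Since $g_{k'}\perp S_{k'}$, this vector is fixed by $E^T$ and $Z_{k'}^T$ and annihilated by $D_k$. Applying (18) to it, we obtain

$$-v_k=EH_kg_{k'}=w_{k'},\qquad g_{k'}^TH_kg_{k'}=g_{k'}^TH_0g_{k'}.$$

By the second equality, (4) says that $\theta_{k'}\ne0$. Substituting the first equality and (18) into (9) gives (13) at $k'$. □

We can now prove Theorem 6.1 of Ref. 4, with the same lettering, together with its termination corollary.

**Theorem 4.1.** Let $F$ be symmetric and nonsingular, let $H_0$ be symmetric and positive definite, and assume (6). Then, Algorithm 1.1 is well defined and stops at an index $m\le n$ with $x_m=F^{-1}b$. The vectors $p_0,\ldots,p_{m-1}$ are linearly independent. With $p_m=0$, the following hold for indices between $0$ and $m$.

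(a) $p_i^Tg_j=p_i^TFp_j=0$ for $i<j$ if $j\notin\mathcal J$, and for $i<j-1$ if $j\in\mathcal J$.

(b) If $j\notin\mathcal J$, then $(H_j-H_0)u\in\langle p_0,\ldots,p_j\rangle$ for all $u\in E^n$.

(c) If $j<k$ and $j\notin\mathcal J$, then

$$g_k^TH_jg_k=g_k^TH_0g_k, \tag{19}$$

unless $k\in\mathcal J$ and $j=k-1$, in which case

$$g_k^TH_{k-1}g_k=g_k^TH_0g_k+\varphi_{k-2}(g_k^TH_0g_{k-1})^2. \tag{20}$$

If $k\notin\mathcal J$, then

$$g_k^TH_kg_k=(1+\varphi_{k-1}g_k^TH_0g_k)\,g_k^TH_0g_k. \tag{21}$$

(d) If $k\notin\mathcal J$ and $g_k\ne0$, then $g_k^Tp_k\ne0$. If $k\in\mathcal J$, then $q_{k-1}^TH_{k-1}q_{k-1}\ne0$.

(e) If $i<k$ are base indices, then $H_kFP_i=P_i\Omega_i$. That is, $H_kFp_i=\omega_ip_i$ when iteration $i$ is in Case A, and $H_kF[p_{i+1},p_i]=[p_{i+1},p_i]\Omega_i$ when it is in Case B.

**Proof.** Let $k$ be a base index, and let $M$ consist of the blocks $P_i$, $i<k$. By (12), $M^TFM$ is block diagonal with the nonsingular blocks $R_i^{-1}$. So the $k$ columns of $M$ are independent, and $k\le n$. By Lemma 4.1, the algorithm continues as long as $g_k\ne0$. It must therefore reach $g_m=0$ with $m\le n$.

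(a) This is (12). For $j\in\mathcal J$, use also $g_j=g_{j-1}+q_{j-1}$ and (17).

(b) By (5), the range of $H_{i'}-H_i$ is spanned by the columns of $P_i$ and $v_i=-w_{i'}$, or by a part of that span. The vector $w_{i'}$ is a multiple of $p_{i'}$, both being zero if $i'=m$. Sum over the base indices $i<j$.

(c) Outside the exceptional case, $g_k\perp\langle p_0,\ldots,p_j\rangle$ by (a), so (b) gives (19). Equations (20) and (21) are (16) with $y=g_k$, at the base indices $k-1$ and $k$, respectively.

(d) By (16), $g_k^Tp_k=-\alpha_k\theta_kg_k^TH_0g_k\ne0$. The second assertion is part of Proposition 2.1.

(e) Multiply (13) by $Q_i$. The first two terms vanish by (14), and $D_kQ_i=P_i\Omega_i$ by (12). □

**Remark 4.1.** We have corrected three misprints of Ref. 4. In its Eq. (97), $p_j^Tg_j$ should be $p_i^Tg_j$. In its Eq. (106), a transpose is missing. In Step 4 of its Algorithm 1.1, the excluded value of $\varphi_k$ lacks a minus sign. Condition (4) is the one used in Oren's proof, and it is necessary: by (16), $\theta_k=0$ would give $d_k=0$.

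**Remark 4.2.** Read literally, Eq. (99) of Ref. 4 asserts (19) also for $k\in\mathcal J$ and $j=k-1$, where $g_k$ is only a trial gradient. That case is false. Take

$$F=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix},\qquad H_0=I,\qquad g_0=e_1,\qquad\epsilon=0,\qquad\varphi_0=1,$$

where $e_1,e_2,e_3$ are the coordinate vectors. The first iteration is in Case A and gives $p_0=-e_1$, $g_1=-e_2$, $v_0=e_2-e_1$, and $d_1=2v_0$. With $\alpha_1=1/2$, we get $q_1=e_3$ and $p_1^Tq_1=0$, so the second iteration is in Case B. Its trial gradient $g_2=e_3-e_2$ satisfies

$$g_2^TH_1g_2=3,\qquad g_2^TH_0g_2=2,$$

in agreement with (20). Every other assertion of Oren's Theorem 6.1 is contained in Theorem 4.1.

## 5. Krylov Subspaces and the Inverse Hessian

The links with conjugate gradients and with Newton's method (Ref. 4, Section 7) also follow quickly. We keep the assumptions of Theorem 4.1 and write

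$$G_j=\langle H_0g_0,\ldots,H_0g_{j-1}\rangle,\qquad K_j=\langle H_0g_0,(H_0F)H_0g_0,\ldots,(H_0F)^{j-1}H_0g_0\rangle.$$

**Corollary 5.1.** For $j\le m$, we have $S_j=G_j=K_j$; for $j>m$, we have $K_j=K_m$. At every base index $k$, the point $x_k$ is the unique stationary point of $f$ on $x_0+K_k$. Hence, two runs with the same $x_0$ and $H_0$ have the same iterate at every base index that they share.

**Proof.** Suppose that $S_j=G_j=K_j$ for some $j<m$; this is trivial for $j=0$. If $j\notin\mathcal J$, then $p_j$ is a multiple of $w_j\in H_0g_j+S_j$. If $j\in\mathcal J$, then $p_j\in\langle p_{j-1},H_{j-1}q_{j-1}\rangle$, and Theorem 4.1(b) gives

$$H_{j-1}q_{j-1}\in H_0(g_j-g_{j-1})+S_j.$$

In either case, $S_{j+1}\subseteq G_{j+1}$. Since $g_j\in g_0+FS_j$, we also have $G_{j+1}\subseteq K_{j+1}$. As $\dim S_{j+1}=j+1$, both inclusions are equalities.

From $g_m=0$, we get $H_0g_0\in H_0FK_m$. So the $m+1$ generators of $K_{m+1}$ are dependent, and the Krylov subspaces stop growing at $K_m$. Finally, $x_k\in x_0+S_k$ is stationary on that manifold by (12). It is the only such point because the matrix $M^TFM$ in the proof of Theorem 4.1 is nonsingular. □

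**Corollary 5.2.** Fix a scalar $\omega$, and choose $\Gamma_i=\omega R_i-R_iQ_i^TH_iQ_iR_i$ at every iteration. If $m=n$, then $H_n=\omega F^{-1}$.

**Proof.** This choice makes $\Omega_i=\omega I$. By Theorem 4.1(e), $H_nF$ agrees with $\omega I$ on the basis $p_0,\ldots,p_{n-1}$. □

## 6. Conclusions

On a quadratic function, the rank-two and rank-three updates are the same projection formula (9), and their cumulative effect is given by (13). The distinction between line and plane searches, and the tolerance (6), matter only in checking that a single iteration can be carried out and has the form (9). The positive definiteness of $H_0$ is needed only to make $g_k^TH_0g_k$ and $q_k^TH_0q_k$ nonzero. The analysis assumes exact arithmetic and exact searches, and it does not address convergence on nonquadratic functions.
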